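# From Chatter to Judgment: How meta-signaling selects honest gossip and cooperation when mutations and errors are rare

Claude

*Autonomous unpublished manuscript*

## Abstract

Reputations support cooperation only if people report honestly, and honesty can be rewarded with help only if people already cooperate. Odouard and Price showed that the two can hold each other in place when observers judge what others say. Can they also get each other started? We study their model without discounting, and let action rules, second-order signaling rules and agree/disagree meta-signaling rules evolve by imitation in one large, well-mixed population. Mutations are rare and can produce any strategy. Errors in action and speech are small and of comparable size. We prove three results. (1) With at least three symbols and any positive rate of observation, the error-free form of their stability condition decides the long-run outcome. If it holds, the population almost always cooperates and speaks an enforced, informative language, whatever its starting point. If it fails, the population almost always defects. (2) With two symbols, the same is true if also $p\beta>\gamma$, where $p$ is the chance of being observed and $\beta,\gamma$ are the benefit and cost of help. This extra condition is asymptotically sharp as $p\to0$. (3) With two symbols, $p\beta>\gamma$ and $p\le0.3$, only two of the 256 strategies keep any long-run weight: the stern discriminator and its mirror image.

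## Highlights

- With rare mutations and small errors, individual selection can build a reputation language and cooperation together
- Before meta-signaling enforces honesty, it serves as a secret handshake
- Under the conditions of our main theorem, with error rate $\delta$, the barrier out of defection has order $\delta^2$, while the barrier from stern judging back to defection has order $\delta$
- With two symbols and very rare observers, honest cooperation can be stable and yet almost never seen

## 1 Introduction

Indirect reciprocity explains help between strangers by the good name that the helper earns (Nowak and Sigmund, 1998). Someone has to confer that name, and it is unclear why they should do so accurately. Odouard and Price (2022) proposed *meta-signaling* as an answer. Each speaker is watched with probability $p$ by an observer, who judges what she says and may be watched in turn. They proved that one strategy, the stern discriminator, then resists every invader. Without discounting, and as errors vanish, their condition becomes

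$$\kappa\beta>\gamma,\qquad\text{where }\ \kappa=\frac{(1-p)^2}{1-p+p^2}.$$

Universal defection also resists invasion by cooperators. When nobody responds to reputations, help is wasted and words are worthless. Odouard and Price suggest group selection as a way to choose between these states, and they list the likelihood of reaching their equilibrium as their first open problem. We therefore ask:

> *In a single population that starts with no cooperation and no meaningful words, does individual selection produce both, and does it keep them?*

We answer this for the standard imitation process with rare mutations, on the strategy class of Section 3.1. The error rates are small and comparable, and the population size $N$ then tends to infinity.

1. *With three or more symbols, stability implies selection.* If $p>0$ and $\kappa\beta>\gamma$, the population spends almost all its time in honest cooperation (Theorem 1). If either condition fails, it spends almost all its time defecting (Proposition 1). Silence can serve as the third symbol.
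2. *With two symbols, the additional rule is $p\beta>\gamma$.* Together with $\kappa\beta>\gamma$ it is sufficient (Theorem 1), and it is asymptotically necessary as $p\to0$ (Theorem 3).
3. *The selected strategy is the one Odouard and Price proposed.* With two symbols, $p\beta>\gamma$ and $\kappa\beta>2\gamma$, all long-run weight goes to the stern discriminator, up to exchanging the symbols (Theorem 2).

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 treats the cases in which defection wins, as a foil for the main result in Section 5. Section 6 looks more closely at two symbols, and Section 7 discusses the findings and their limits.

## 2 Background

### 2.1 We know which norms can last...

When reputations are assigned by a fixed public rule, the stable norms are well understood. Ohtsuki and Iwasa (2006) described the leading eight, Glynatsi et al. (2025) gave exact stability conditions under noise, and Peña et al. (2026) surveyed all fourth-order norms across social dilemmas. These studies test deviations in action while holding the assessment rule fixed. Odouard and Price allow deviations in speech too, but their analysis also assumes that the norm is already common.

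### 2.2 ...but less about where they come from

Pacheco et al. (2006) obtained stern judging in simulations of selection between groups. Kessinger et al. (2023) studied competition between gossip groups that follow different norms. Yamamoto et al. (2017) and Murase and Hilbe (2024) studied the evolution of privately held norms computationally, and the latter found cooperation hard to sustain without group structure. Smead (2010), Robinson-Arnull (2018) and Pan et al. (2024) let moral signals or gossip themselves evolve, largely by simulation. We know of no earlier proof that selection within one well-mixed population establishes both a reputation language and nearly full cooperation from every starting strategy.

Several of our ingredients are borrowed. Robson (1990) showed that mutants with a secret handshake can invade defectors, but are then exploited by mimics. Neutral drift as a stepping stone appears in Matsui (1991), Kim and Sobel (1995) and van Veelen (2012). We measure transitions by integrals of payoff differences, as Fudenberg and Imhof (2008) do. Comparing the cost of entering a set with the cost of leaving it follows Ellison (2000).

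## 3 The model

### 3.1 Strategies

Agents use the symbols $W=\{0,\dots,K-1\}$, where $K\ge2$. Silence, if allowed, counts as one of them. Each agent carries a *tag*, the last symbol spoken about her. A strategy is a quadruple $(A,\sigma,y,n)$:

- *Action.* Cooperate ($\mathtt c$) if the partner's tag lies in $A\subseteq W$, and defect ($\mathtt d$) otherwise.
- *Signal.* With own tag $u$, say $\sigma(u,\mathtt c)$ about a partner who cooperated and $\sigma(u,\mathtt d)$ about one who defected.
- *Meta-signal.* As an observer, say $y$ if the observed agent said what this strategy prescribes in her place, and $n$ otherwise.

We allow every such quadruple, which gives 256 strategies when $K=2$. We call $(\sigma,y,n)$ the *language*, and write a symbol in place of $\sigma$ when $\sigma$ is constant.

### 3.2 Rounds and payoffs

The rounds are those of Odouard and Price's Model 2.

1. Each agent is an actor with probability $1-p$ and an observer with probability $p$, where $0\le p<1$. Each agent is watched by one observer with probability $p$. All matching is random.
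2. Actors pair up and act. Cooperating costs $\gamma>0$ and gives the partner $\beta>\gamma$. An action is reversed by error with probability $\epsilon<1/2$.
3. Actors signal about their partners. Observers then meta-signal in order along each chain, having seen everything before them. An observer's word overwrites the tag of the agent observed.
4. With probability $\delta\in(0,1)$, any word is replaced by a uniformly random symbol as it is spoken.

For $K=2$, Odouard and Price's signaling error rate is our $\delta/2$. We fix $\theta>0$, set $\epsilon=\theta\delta$, and write $\kappa'=(1-\delta)(1-2\epsilon)\kappa$.

The actor at the start of a chain is its *base speaker* and has depth $0$. A speaker has depth $j$ with probability $(1-p)p^j$. Her *situation* consists of the base speaker's tag, the action the base speaker received, and the earlier words in the chain. Every strategy prescribes a word in every situation.

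Consider residents $s$ and mutants $t$ with shares $x_s=1-x$ and $x_t=x$. For type $i$, let $h_i$ be the distribution of her tag. Let $D_i$ and $J_i$ be the distributions of the word spoken about her by a partner and by an observer. One round sends $h_i$ to $(1-p)^2D_i+pJ_i+p(1-p)h_i$, since unobserved observers keep their tags. So the stationary tags satisfy

$$h_i=\kappa D_i+(1-\kappa)J_i. \tag{1}$$

This system has a unique, globally attracting solution (Appendix A). Errors ensure that $h_i(u)\ge\delta/K$ for every $u$.

Put $\bar h=x_sh_s+x_th_t$. Let $f(u)=x_s\mathbf 1[u\in A_s]+x_t\mathbf 1[u\in A_t]$ be the share of agents who intend to help tag $u$. The long-run payoff per action round is

$$\pi_i=\epsilon(\beta-\gamma)+(1-2\epsilon)\bigl(\beta\,h_i\cdot f-\gamma\,\bar h(A_i)\bigr). \tag{2}$$

We write $\Delta(x)=\pi_t-\pi_s$ for the mutant's advantage.

### 3.3 Evolution

There are $N\ge2$ individuals, with payoffs given by (2). They imitate one another by pairwise comparison with a fixed selection strength $w>0$. A single mutant takes over with probability (Traulsen et al., 2006)

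$$\rho(s,t)=\Bigl[\,\sum_{j=0}^{N-1}\exp\Bigl(-w\sum_{i=1}^{j}\Delta(i/N)\Bigr)\Bigr]^{-1}. \tag{3}$$

We work in the rare-mutation limit (Fudenberg and Imhof, 2006). At each step a uniformly random strategy $t$ appears, and it replaces the resident $s$ with probability $\rho(s,t)$. The residents form an irreducible Markov chain, whose stationary distribution we call $\mu$.

The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $K,p,\beta,\gamma,\theta,w$.

### 3.4 Definitions

#### Defectors and enforcers

The set $\mathcal D$ of *defectors* consists of the strategies with $A=\emptyset$. For any strategy $s$, put $e_s=\mathbf 1[y\in A]-\mathbf 1[n\in A]$. We call $s$ *enforcing* if $e_s=1$, that is, if it helps speakers with whom observers agreed and refuses those with whom they disagreed.

#### Honest cooperators

The *circulating tags* of a strategy are $y_0=y$ and $y_{j+1}=\sigma(y_j,\mathtt c)$ for $j\ge0$. An *honest cooperator* is an enforcing strategy such that every circulating tag $u$ satisfies

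$$\sigma(u,\mathtt c)\in A,\qquad \sigma(u,\mathtt d)\ne\sigma(u,\mathtt c),\qquad \sigma(u,\mathtt d)\notin A\setminus\{u\}. \tag{4}$$

Let $\mathcal H$ be the set of these strategies.

To see why the name fits, suppose that $p>0$ and everyone uses one such strategy. Its circulating tags form a set $V\subseteq A$. By (1), $h(W\setminus V)\le\kappa h(W\setminus V)+O(\delta)$, so $h(V)=1-O(\delta)$. Thus all but $O(\delta)$ of actions are cooperative, and all but $O(\delta)$ of actors' reports distinguish cooperation from defection. A rare mutant who changes only the language is strictly worse off, by Lemma 3(b) below.

#### The focal strategy

The *stern family* $\mathcal S\subseteq\mathcal H$ consists of the strategies with

$$A=\{1\},\quad (y,n)=(1,0),\quad \sigma(1,\mathtt c)=1,\quad \sigma(1,\mathtt d)=0,\quad \sigma(u,\mathtt d)=1\ \text{ for } u\ne1.$$

The *stern discriminator* is the member with $\sigma(u,\mathtt c)=0$ for all $u\ne1$. For $K=2$ the only other member uses *simple standing*, which has $\sigma(0,\mathtt c)=1$.

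### 3.5 Tools for the analysis

Define the *barrier* from $s$ to $t$ as

$$B(s,t)=\max_{0\le x\le1}\Bigl(-\int_0^x\Delta\Bigr)\ \ge 0.$$

A mutant that is never at a disadvantage has barrier zero. The first two lemmas turn barriers into statements about time. They are of a standard kind, and are proved in Appendix A.

**Lemma 1.** *We have $cN^{-1}e^{-wNB(s,t)}\le\rho(s,t)\le Ce^{-wNB(s,t)}$ and $\rho(s,t)/\rho(t,s)\le C\exp\bigl(wN\int_0^1\Delta\bigr)$.*

**Lemma 2.** *Let $\mathcal X,\mathcal Y$ be disjoint sets of strategies. Suppose every replacement leaving $\mathcal X$ has barrier at least $B_{\rm out}$. Suppose every strategy in $\mathcal Y$ can reach $\mathcal X$ in at most $L\le8$ replacements with total barrier at most $B_{\rm in}$. Then, from any start, the expected number of the first $T$ residents that lie in $\mathcal Y$ is at most*

$$CN^Le^{wNB_{\rm in}}\bigl(1+Te^{-wNB_{\rm out}}\bigr).$$

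*In particular, if $B_{\rm out}>B_{\rm in}$, then $\mu(\mathcal Y)\to0$ as $N\to\infty$.*

To compare payoffs we use three measures of how much the two types differ:

- $\alpha=\bar h(A_s\triangle A_t)$ is the probability of meeting a tag that they treat differently.
- $\omega_i$ is the probability that a speaker of type $i$ is in a situation where $s$ and $t$ prescribe different words.
- $\tau$ is the total variation distance between $h_s$ and $h_t$.

**Lemma 3.**

*(a) Let $g_\ell(u)=\kappa'\beta\bigl(f(\sigma_\ell(u,\mathtt c))-f(\sigma_\ell(u,\mathtt d))\bigr)-\gamma$. Then*

$$\frac{\Delta}{1-2\epsilon}=\sum_{\ell\in\{s,t\}}\sum_u x_\ell h_\ell(u)\bigl(\mathbf 1[u\in A_t]-\mathbf 1[u\in A_s]\bigr)g_\ell(u)+\beta(1-\kappa)(J_t-J_s)\cdot f.$$

*The last term vanishes if the types share a language.*

*(b) If $A_s=A_t$, then*

$$\Delta=(1-2\epsilon)(1-\delta)^2\beta(1-\kappa)\bigl(x\,e_t\,\omega_s-(1-x)\,e_s\,\omega_t\bigr).$$

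*(c) For an observer of either type, the distributions of his word about a mutant and about a resident are within total variation distance $\omega_t+\tau$. Moreover, $\tau\le\alpha+p\,\omega_t/(1-p)^2$.*

*Proof.* (a) Substitute (1) into (2). Against a partner of type $\ell$ with tag $u$, intending $\mathtt c$ rather than $\mathtt d$ moves probability $(1-2\epsilon)(1-\delta)$ from the word $\sigma_\ell(u,\mathtt d)$ to the word $\sigma_\ell(u,\mathtt c)$. This gives the sum. With a shared language, every observer agrees with every speaker with probability $1-\delta+\delta/K$, so $J_t=J_s$.

(b) The sum in (a) is zero, and $f$ is the indicator of the common set $A$. An observer agrees with a speaker of his own type with probability $1-\delta+\delta/K$. For a speaker of the other type $i$, that probability is lower by $(1-\delta)\omega_i$. Agreement by an observer of type $\ell$ changes the probability of a tag in $A$ by $(1-\delta)e_\ell$. Now average over the observer's type.

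(c) Couple a mutant speaker and a resident speaker by giving them the same depth, companions and errors. Their own tags, and hence their situations, can be made to coincide except with probability $\tau$. Their words then differ with additional probability at most $\omega_t$. This proves the first claim. The distance between $D_s$ and $D_t$ is at most $\alpha$, so (1) gives $\tau\le\kappa\alpha+(1-\kappa)(\omega_t+\tau)$. Rearrange, using $(1-\kappa)/\kappa=p/(1-p)^2$. ∎

We will often compute as if there were no errors. The chance of any error up to and including the observer of a depth-$j$ speaker is at most $\epsilon+(j+2)\delta$. Averaged over $j$, this is $O(\delta)$, uniformly in $x$.

## 4 A foil: when defection wins

**Proposition 1.** *If $p=0$ or $\kappa\beta\le\gamma$, then $\mu(\mathcal D)\to1$ as $N\to\infty$.*

*Proof.* Errors put every tag into circulation, so a mutant who helps any tag pays a cost even when alone. Precisely, for $s\in\mathcal D$ and $t\notin\mathcal D$, equation (2) gives $\Delta\le(1-2\epsilon)(\beta x-\gamma\delta/K)$. Hence

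$$B(s,t)\ge(1-2\epsilon)\frac{\gamma^2\delta^2}{2\beta K^2}>0. \tag{5}$$

By Lemma 2, it remains to reach $\mathcal D$ with barrier zero from any $(A,\sigma,y,n)$.

If $\kappa\beta\le\gamma$, every $g_\ell(u)$ is negative. Lemma 3(a) then shows that the mutant $(\emptyset,\sigma,y,n)$ has $\Delta\ge0$.

If $p=0$, then $\kappa=1$, and the mutant $(A,0,0,0)$ is neutral by Lemma 3(b). Against that strategy, $(\emptyset,0,0,0)$ has $\Delta\ge0$, because every $g_\ell(u)$ equals $-\gamma$. ∎

## 5 When honest cooperation wins

**Theorem 1.** *Suppose that $p>0$ and $\kappa\beta>\gamma$. If $K=2$, suppose also that $p\beta>\gamma$. Then the following hold for all sufficiently small $\delta$ and all $N\ge2$.*

*(i) From any initial strategy, the expected number of the first $T$ residents that are not honest cooperators is at most*

$$CN^6e^{CN\delta^2}\bigl(1+Te^{-cN\delta}\bigr).$$

*In particular, $\mu(\mathcal H)\to1$ exponentially fast as $N\to\infty$.*

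*(ii) From a defector, the expected number of steps to reach $\mathcal H$ lies between $ce^{cN\delta^2}$ and $CN^6e^{CN\delta^2}$. From the stern discriminator, the expected number of steps to reach $\mathcal D$ lies between $ce^{cN\delta}$ and $CN^3e^{CN\delta}$.*

We assume these hypotheses throughout the section, and check three things:

1. Some defectors can be replaced at a barrier of $O(\delta^2)$.
2. Every strategy outside $\mathcal H$ can use that exit to reach $\mathcal S$.
3. Every way out of $\mathcal S$ has barrier at least $c\delta$.

### 5.1 A cheap way out of defection: check

Imagine defectors who ordinarily say $0$, but who say $1$ about anyone whose speech surprises them. The habit is free, since they ignore tags. Now add mutants who speak differently and help those tagged $1$. The residents mark the mutants, and the mutants help whoever is marked.

**Lemma 4.** *There are a defector $s$ and a strategy $t$ with $A_t=\{1\}$ and $e_t=0$ such that $B(s,t)=O(\delta^2)$.*

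*Proof for $K\ge3$.* Take $s=(\emptyset,0,0,1)$ and the *chatterer* $t=(\{1\},2,2,2)$. Residents never prescribe $2$. So, without errors, the word $1$ is spoken exactly when a resident observes a mutant. By (1),

$$h_t(1)=(1-\kappa)(1-x)+O(\delta),\qquad h_s(1)=O(\delta).$$

Equation (2) now gives $\Delta=(\beta-\gamma)(1-\kappa)x(1-x)+O(\delta)$. Therefore $-\int_0^x\Delta\le C\delta x-cx^2$ on $[0,1]$, and the maximum of the right side is $O(\delta^2)$.

*Proof for $K=2$.* There is no spare word, so a mutant can stand out only by giving someone the tag $1$. Let $s=(\emptyset,\sigma_s,0,1)$, where $\sigma_s$ equals $1$ only at $(1,\mathtt c)$. Let $t=(\{1\},\sigma_t,0,0)$, where $\sigma_t$ equals $1$ only at $(1,\mathtt c)$ and $(0,\mathtt d)$.

Write $a=h_t(1)$, $b=h_s(1)$ and $H=\bar h(1)$. All relations up to the last paragraph of this proof hold with an additive error $O(\delta)$.

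A partner is a mutant with tag $0$ with probability $x(1-a)$. Hence

$$D_s(1)=x(1-a),\qquad D_t(1)=x(1-a)+H.$$

An observer says $1$ only if he is a resident who disagrees, so $J_s(1)=0$ and $J_t(1)=(1-x)\omega_t$.

The prescriptions differ at depth $0$ exactly when the base speaker has tag $0$. They differ at depth $j+1$ exactly when they differed at depth $j$ and the speaker there was a mutant. Thus

$$\omega_t=\sum_{j\ge0}(1-p)p^jx^j(1-a),\qquad\text{so}\qquad (1-p)(1-a)\le\omega_t\le1-a.$$

Put $m=(1-\kappa)J_t(1)$. The lower bound on $\omega_t$ gives $m\ge\kappa\frac{p}{1-p}(1-x)(1-a)$. By (1),

$$b=\kappa x(1-a),\qquad a-b=\kappa H+m.$$

Since $H=b+x(a-b)$, it follows that $(1-\kappa x)H=b+xm$. Substituting into $\Delta=\beta x(a-b)-\gamma H$ gives

$$\begin{aligned}(1-\kappa x)\Delta&=(\beta-\gamma)xm+(\kappa\beta x-\gamma)b\\&\ge\kappa x(1-a)\Bigl[(1-x)\frac{p\beta-\gamma}{1-p}+x(\kappa\beta-\gamma)\Bigr].\end{aligned}$$

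By hypothesis, the bracket is bounded below by a positive constant. So is $1-a$, because $a\le\kappa+(1-\kappa)(1-a)$ implies $a\le1/(2-\kappa)<1$.

Restoring the error terms, we have $\Delta\ge cx-C\delta$ on $[0,1]$. The barrier is again $O(\delta^2)$. ∎

### 5.2 No dead ends: check

The population might get stuck in a language that is enforced but supports little cooperation. It does not, because such a strategy always pays for some help that earns nothing. A mutant who saves that cost can afford to drop enforcement at the same time.

**Lemma 5.** *Every strategy outside $\mathcal H$ can reach the stern discriminator in at most six replacements, with total barrier $O(\delta^2)$.*

*Proof.* **Step 1: lose enforcement.** Skip this step if $s=(A,\sigma,y,n)$ is not enforcing. Otherwise, let $u=y_j$ be the first circulating tag that violates (4). By minimality, $y_0,\dots,y_j$ are distinct members of $A$, so $j<K$. Introduce the mutant $t=(A\setminus\{u\},\sigma,y,y)$.

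Here $f$ equals $1$ on $A\setminus\{u\}$ and $0$ outside $A$. Whichever part of (4) fails, we get $f(\sigma(u,\mathtt c))\le f(\sigma(u,\mathtt d))$, so $g_\ell(u)\le-\gamma$. Without errors all observers say $y$, so $J_s$ and $J_t$ are both within $O(\delta)$ of the point mass at $y$. Lemma 3(a) gives

$$\Delta\ge(1-2\epsilon)\gamma\,\bar h(u)-O(\delta).$$

By (1), $\bar h(y_0)\ge1-\kappa-O(\delta)$. For $i<j$ both types help $y_i$, so $\bar h(y_{i+1})\ge\kappa(1-\delta)(1-\epsilon)\bar h(y_i)$. Hence $\bar h(u)\ge c$, and for small $\delta$ we have $\Delta>0$ at every $x$.

**Step 2: lose the language.** The resident now has $e_s\le0$. Call its set of helped tags $A'$. The mutant $(A',0,0,0)$ has $e_t=0$, so $\Delta\ge0$ by Lemma 3(b).

**Step 3: stop helping.** The mutant $(\emptyset,0,0,0)$ has $\Delta\ge0$ by Lemma 3(a).

**Step 4: drift.** The defector of Lemma 4 is neutral against this resident.

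**Step 5: shake hands.** The mutant of Lemma 4 replaces it, with barrier $O(\delta^2)$.

**Step 6: enforce.** The resident now has $A=\{1\}$ and $e_s=0$. The stern discriminator has the same $A$ and $e_t=1$. By Lemma 3(b), $\Delta\ge0$.

Only Step 5 has a positive barrier. ∎

### 5.3 No cheap way back: check

A handshake might also work against the stern family, so it is not enough to show that lone mutants lose. We need them to keep losing up to a frequency that does not shrink with $\delta$.

**Lemma 6.** *If $s\in\mathcal S$ and $t\notin\mathcal S$, then $B(s,t)\ge c\delta$.*

*Proof.* We find $x_0>0$, independent of $\delta$, such that $\Delta\le-c\delta$ on $[0,x_0]$.

**Deviations are costly.** We have $f(1)\ge1-x$, and $f(u)\le x$ for $u\ne1$. For small $x$ and $\delta$, it follows that

$$g_s(1)\ge\kappa'\beta(1-2x)-\gamma\ge c,\qquad g_s(u)\le-\gamma\quad(u\ne1).$$

So every deviation in action against a resident partner costs at least $c$. Deviations against mutant partners have total weight $x\,h_t(A_s\triangle A_t)\le x(\alpha+\tau)$, and $|g_t|\le\beta+\gamma$. The sum in Lemma 3(a) is therefore at most $-c\alpha+Cx(\alpha+\tau)$.

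For speech, we treat resident observers as in the proof of Lemma 3(b), and mutant observers by Lemma 3(c). This gives

$$(J_t-J_s)\cdot f\le-(1-x)(1-\delta)^2(1-2x)\,\omega_t+x(\omega_t+\tau).$$

Lemma 3(c) also gives $\tau\le C(\alpha+\omega_t)$. Hence, for a small enough constant $x_0$,

$$\Delta\le-c(\alpha+\omega_t)\qquad\text{on }[0,x_0].$$

**Deviations are expressed.** It remains to show that $\alpha+\omega_t\ge c\delta$ on this interval. If $A_t\ne\{1\}$, then $\alpha\ge\delta/K$. If $A_t=\{1\}$, there are three cases.

- *The mutant has $\sigma_t(u,\mathtt d)\ne1$ for some $u\ne1$.* Then $\omega_t\ge(1-p)(1-\epsilon)\delta/K$.
- *The signals differ at $(1,\mathtt c)$ or $(1,\mathtt d)$.* Then $\omega_t\ge(1-p)\epsilon\,h_t(1)$. Since $h_s(1)\ge(1-\kappa)(1-x)(1-\delta)^2$, either $h_t(1)\ge c$ or $\tau\ge c$. The former gives $\omega_t\ge c\delta$. The latter gives $\alpha+\omega_t\ge c$ by Lemma 3(c).
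- *Neither holds.* Then $(y_t,n_t)\ne(1,0)$, and the two signal rules agree whenever there is no action error. The base speaker utters their common word with probability at least $1-\delta$, and another word with probability at least $\delta/2$. In at least one of these events, the prescriptions differ at depth $1$. So $\omega_t\ge(1-p)p(1-\epsilon)\delta/2$. ∎

### 5.4 Putting the checks together

*Proof of Theorem 1.* Apply Lemma 2 with $\mathcal X=\mathcal S$, with $\mathcal Y$ the complement of $\mathcal H$, and with $L=6$. Lemmas 5 and 6 allow $B_{\rm in}=C\delta^2$ and $B_{\rm out}=c\delta$. This proves (i).

The lower bounds in (ii) follow from Lemma 1, applied to (5) and to Lemma 6. For the first upper bound, Lemmas 1 and 5 show that any resident outside $\mathcal H$ reaches $\mathcal H$ within six steps with probability at least $cN^{-6}e^{-CN\delta^2}$.

For the second, let $s=(A,\sigma,y,n)$ be enforcing and let $t=(A,\sigma,y,y)$. Their prescriptions differ at depth $j$ only if an error changed one of the $j$ earlier words. So $\omega_t\le(1-1/K)\delta p/(1-p)$. Lemma 3(b) and the inequality $1-\kappa\le p/(1-p)$ give

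$$B(s,t)\le\Bigl(1-\frac1K\Bigr)\frac{\beta p^2\delta}{2(1-p)^2}. \tag{6}$$

From $t$, as from any non-enforcing strategy, Steps 2 and 3 lead to $\mathcal D$ with barrier zero. Hence every resident reaches $\mathcal D$ within three steps with probability at least $cN^{-3}e^{-CN\delta}$. ∎

## 6 A closer look at two symbols

### 6.1 Which norm wins

Let $K=2$. The *mirror image* of a strategy is obtained by exchanging $0$ and $1$ everywhere. Up to mirror images, an honest cooperator has $A=\{1\}$, $(y,n)=(1,0)$, $\sigma(1,\mathtt c)=1$ and $\sigma(1,\mathtt d)=0$. This leaves four familiar norms.

| Norm | $\sigma(0,\mathtt d)$ | $\sigma(0,\mathtt c)$ |
|---|---|---|
| Shunning | 0 | 0 |
| Image scoring | 0 | 1 |
| Simple standing | 1 | 1 |
| Stern judging | 1 | 0 |

**Theorem 2.** *Let $K=2$, $p\beta>\gamma$ and $\kappa\beta>2\gamma$. For every sufficiently small $\delta$, as $N\to\infty$, the distribution $\mu$ converges to weight $1/2$ on the stern discriminator and weight $1/2$ on its mirror image.*

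For $p\le0.3$ we have $\kappa>2p$, so the second inequality follows from the first.

*Proof.* **Shunning slips into image scoring.** In a mixture of these two norms, all observers say $1$ unless an error occurs. So (1) gives $h_i(0)\le\kappa\bar h(0)+O(\delta)$, and hence $h_i(0)=O(\delta)$. The prescriptions differ only in chains that begin with $(0,\mathtt c)$, which requires both a $0$-tag and an action error. Thus $\omega_s,\omega_t=O(\delta^2)$, and the barrier is $O(\delta^2)$ by Lemma 3(b).

**Image scoring yields to unconditional cooperation.** Give the mutant the same language and $A_t=W$. By Lemma 3(a),

$$\Delta=(1-2\epsilon)\,\bar h(0)\,G(x),\qquad G(x)=\kappa'\beta(1-x)-\gamma.$$

By (1), $\bar h(0)=r+\kappa'(1-x)\bar h(0)$, where $r>0$ does not depend on $x$. So $\bar h(0)$ decreases in $x$. Let $h^*$ be its value at the zero of $G$. Then $\bar h(0)G\ge h^*G$ everywhere. For small $\delta$ we have $\kappa'\beta\ge2\gamma$, so $\int_0^xG\ge0$ on $[0,1]$, and the barrier is zero.

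Unconditional cooperators lie outside $\mathcal H$, so Lemma 5 continues the path to $\mathcal S$. The mirror images of these two norms are handled in the same way. By Lemmas 2 and 6, the weight outside $\mathcal S$ and its mirror image tends to zero.

**Stern judging beats simple standing.** Let $s$ be stern judging and $t$ simple standing. Put $z_i=h_i(0)$ and $\bar z=\bar h(0)$.

The prescriptions differ at depth $0$ exactly in situation $(0,\mathtt c)$. With two symbols and a common $(y,n)=(1,0)$, they differ at depth $j+1$ if and only if they differ at depth $j$. Hence

$$\omega_i=\epsilon\bigl((1-p)z_i+p\bar z\bigr).$$

A partner is prescribed to say $0$ only after an action error, and then always does so unless she is a mutant with tag $0$. So $D_i(0)=\delta/2+(1-\delta)\epsilon(1-xz_t)$. Equation (1) becomes

$$\begin{aligned}z_s&=z-\kappa(1-\delta)\epsilon xz_t+(1-\kappa)(1-\delta)^2x\,\omega_s,\\ z_t&=z-\kappa(1-\delta)\epsilon xz_t+(1-\kappa)(1-\delta)^2(1-x)\,\omega_t,\end{aligned}$$

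where $z=\kappa\bigl(\delta/2+(1-\delta)\epsilon\bigr)+(1-\kappa)\delta(1-\delta/2)$ has order $\delta$ and does not depend on $x$.

These equations give $z_i=O(\delta)$, and then $z_i=z+O(\delta^2)$. Substituting once more, with $\psi(x)=(1-p)x+2px(1-x)$, we obtain

$$\begin{aligned}\omega_s&=\epsilon z\bigl(1-\kappa\epsilon x+(1-\kappa)\epsilon\,\psi(x)\bigr)+O(\delta^4),\\ \omega_t&=\epsilon z\bigl(1-\kappa\epsilon x+(1-\kappa)\epsilon\,\psi(1-x)\bigr)+O(\delta^4).\end{aligned}$$

In the next integral the $\psi$ terms cancel under $x\mapsto1-x$:

$$\int_0^1\bigl(x\omega_s-(1-x)\omega_t\bigr)\,dx=\epsilon z\int_0^1(2x-1)(1-\kappa\epsilon x)\,dx+O(\delta^4)=-\frac{\kappa\epsilon^2z}{6}+O(\delta^4).$$

By Lemma 3(b), $\int_0^1\Delta\le-c\delta^3$. Also $|\Delta|=O(\delta^2)$, so $B(t,s)=O(\delta^2)$.

At stationarity, the flow out of $t$ equals the flow into $t$, which comes from $s$ or from outside $\mathcal S$. The total flow into $\mathcal S$ equals the flow out of it, and that is at most $Ce^{-cN\delta}$ by Lemma 6. Therefore $\mu(t)\rho(t,s)\le\rho(s,t)+Ce^{-cN\delta}$. Lemma 1 gives

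$$\mu(t)\le Ce^{-cN\delta^3}+CNe^{CN\delta^2-cN\delta}\longrightarrow0.$$

Finally, $\mu$ is unchanged by exchanging the symbols. So the mirror image of simple standing vanishes too, and the two survivors have equal weight. ∎

### 6.2 Stable but almost never seen

**Theorem 3.** *Let $K=2$ and $0<\lambda<1$. There is $p_0>0$, depending only on $\lambda$ and $\theta$, with the following property. If $p<p_0$ and $p\beta\le\lambda\gamma$, then for every sufficiently small $\delta$, $\mu(\mathcal D)\to1$ as $N\to\infty$.*

Here the handshake fails, and both of the relevant barriers have order $\delta$. Leaving defection costs at least about $\gamma^2\delta/(4\beta)$. By (6), returning costs at most about $\beta p^2\delta/4$. The first quantity is the larger exactly when $p\beta<\gamma$. Appendix B gives the proof.

For small $p$ the range $\gamma/\kappa<\beta\le\lambda\gamma/p$ is wide. Throughout it, with small errors, the stern discriminator resists every rare invader, yet a large population almost always defects.

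## 7 Discussion

### 7.1 The stabilizers have a second job

**Meta-signaling** creates cooperation as well as protecting it. An observer who remarks on unusual speech attaches a badge to a dialect, and that badge starts the invasion in Lemma 4. Once people help the holders of some tag, an enforced language is never at a disadvantage against an unenforced one with the same action rule. This offers an escape from Robson's mimics, since the handshake can give way to a norm that they cannot exploit.

**Error** protects both defection and cooperation, but unequally. Among defectors it imposes a cost of order $\delta$ on the chatterers, who overcome it at a frequency of order $\delta$. Among stern discriminators it imposes a cost of at least that order up to a fixed frequency. These two facts produce the barriers $\delta^2$ and $\delta$.

**Alignment**, meaning that a norm rewards just the conduct it prescribes, was a design choice for Odouard and Price. Under the conditions of Theorem 2 it is an outcome of selection. The final preference for stern judging over simple standing is slight, however. Our bound shows it only when $N$ is large compared with $\delta^{-3}$.

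### 7.2 The value of a spare word

With two symbols, speaking unusually means handing out a good tag. The partner keeps that tag with probability $1-p$, and helping her later costs the mutants $\gamma$. With probability $p$ the speaker is marked herself, which earns the mutants a surplus of $\beta-\gamma$. The trade pays when $p(\beta-\gamma)>(1-p)\gamma$, which is the rule $p\beta>\gamma$. A third symbol lets mutants attract attention without giving anything away.

### 7.3 What the assumptions do

The rare-mutation limit ignores time spent in mixed populations, and our payoffs are those of an infinite population at the given frequencies. Steps 1 and 5 of Lemma 5 use mutants that change action and language together.

The strategy class also matters. Observers here respond only to agreement or disagreement. If they could separately forgive particular rare lies, there could be cheaper exits than Lemma 6 allows.

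Finally, Theorem 1 describes how residents behave, and does not say that each is an equilibrium. For $K\ge3$ we have not determined how the weight is divided within $\mathcal H$.

### 7.4 Conclusions

In this model, honest gossip and cooperation need neither competition between groups nor a language supplied in advance. Given a spare word, rare mutations and small errors, the inequality that lets them persist also makes them the long-run outcome in a large population. Two questions remain open.

1. *Frequent mutation.* Does the conclusion survive when many dialects coexist?
2. *Two symbols with frequent observers.* What is the exact boundary between the two outcomes when $p$ is not small and $p\beta\le\gamma$?

## Appendix A: Proofs for the evolutionary process

### A.1 Stationary tags

Given the types and errors in a chain, every word in it depends on just one existing tag, the base speaker's. So the right side of (1) is linear in $(h_s,h_t)$. Each word is replaced by a uniform symbol with probability $\delta$, so this map contracts the larger of the two total variation distances by a factor $1-\delta$. The one-round update is a convex combination of this map and the identity, with positive weight on the map. Hence the fixed point is unique and globally attracting.

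### A.2 Proof of Lemma 1

From depth $1$ onward, the pair of words prescribed by $s$ and $t$ is a Markov chain on $W^2$. Its transition matrix $P(x)$ is affine in $x$, and summing over depths produces $(I-pP(x))^{-1}$. Thus (1), with the normalization of the $h_i$, is a nonsingular linear system whose coefficients are rational in $x$.

By Cramer's rule, $\Delta$ is a rational function of degree bounded in terms of $K$. It therefore has boundedly many monotone pieces. Since $|\Delta|\le\beta+\gamma$, its total variation on $[0,1]$ is at most $C$, uniformly in $\delta$. Consequently

$$\Bigl|\sum_{i=1}^j\Delta(i/N)-N\int_0^{j/N}\Delta\Bigr|\le C.$$

Every point of $[0,1]$ is within $1/N$ of some $j/N$ with $0\le j<N$. So the largest of the $N$ terms in (3) is $e^{wNB(s,t)+O(1)}$, which gives both bounds on $\rho(s,t)$. The last claim follows from the identity $\rho(s,t)/\rho(t,s)=\exp\bigl(w\sum_{i=1}^{N-1}\Delta(i/N)\bigr)$, a consequence of (3). ∎

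### A.3 Proof of Lemma 2

By Lemma 1, a resident in $\mathcal Y$ is followed by an entry into $\mathcal X$ within $L$ steps with probability at least $q=cN^{-L}e^{-wNB_{\rm in}}$. A resident in $\mathcal X$ leaves it in one step with probability at most $r=Ce^{-wNB_{\rm out}}$.

Entries and exits alternate, so the expected number of entries in $T+L$ steps is at most $1+(T+L)r$. Each entry can be charged to at most $L$ preceding visits to $\mathcal Y$. The expected number of visits among the first $T$ residents is therefore at most $(L/q)\bigl(1+(T+L)r\bigr)$. This is the stated bound. Dividing by $T$ and letting $T\to\infty$ bounds $\mu(\mathcal Y)$. ∎

## Appendix B: Proof of Theorem 3

By Proposition 1 we may assume $p>0$. In this appendix, $\eta$ denotes nonnegative quantities of size $O(p+\delta)$, with implied constants depending only on $\theta$.

By (6) and Steps 2 and 3 of Lemma 5, every strategy reaches $\mathcal D$ with total barrier at most

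$$B_{\rm in}=\frac{\beta p^2\delta}{4(1-p)^2}\le(1+\eta)\lambda^2\,\frac{\gamma^2\delta}{4\beta}.$$

Since $\lambda<1$, Lemma 2 finishes the proof once we show, for small $p$ and then small $\delta$, that

$$B(s,t)\ge(1-\eta)\frac{\gamma^2\delta}{4\beta}\qquad\text{for all }s\in\mathcal D,\ t\notin\mathcal D. \tag{7}$$

If $A_t=W$, then $\Delta=-(1-2\epsilon)\gamma$, and (7) is clear. Otherwise we may take $A_t=\{1\}$ by symmetry. Put $H=\bar h(1)$, so that $H\ge\delta/2$. Equation (2) and Lemma 3(c) give

$$\Delta\le(1-2\epsilon)(\beta x\tau-\gamma H),\qquad \tau\le H+\frac{p\,\omega_t}{(1-p)^2}. \tag{8}$$

**Case 1: both types have $\sigma(0,\mathtt d)=0$ and $y=0$.** If the base speaker has tag $0$ and no error has occurred, both types prescribe $0$. Since $h_t(1)\le H+\tau$,

$$\omega_t\le H+\tau+\epsilon+\frac{\delta p}{1-p}.$$

Now $\delta\le2H$ and $\epsilon\le2\theta H$, so (8) yields $\tau\le(1+\eta)H$. Therefore

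$$\Delta\le-(1-2\epsilon)H\bigl(\gamma-(1+\eta)\beta x\bigr).$$

Integrating up to $x=\gamma/((1+\eta)\beta)$ and using $H\ge\delta/2$ proves (7).

**Case 2: some type has $\sigma(0,\mathtt d)=1$ or $y=1$.** Restrict to $x\le1/2$. Let $\nu_i$ be the probability that a speaker of type $i$ is prescribed $1$ by her own strategy. When the prescriptions differ, one of them is $1$, so $\omega_t\le\nu_t+\nu_s+\tau$.

Actors and observers make up shares $1-p$ and $p$ of speakers. Their words enter (1) with weights $\kappa\ge(1-p)^2$ and $1-\kappa\ge p$. Hence

$$H\ge(1-\delta)(1-p)\bigl(x\nu_t+(1-x)\nu_s\bigr)\ge(1-\delta)(1-p)\,x(\nu_t+\nu_s).$$

Combining these bounds with (8) gives $x\tau\le(1+\eta)(x+p)H$. Put $x_1=(1-\lambda)\gamma/(4\beta)$. Since $p\beta\le\lambda\gamma$, once $\eta$ is small enough in terms of $\lambda$ we have

$$\Delta\le-\tfrac12(1-2\epsilon)(1-\lambda)\gamma H\qquad\text{on }[0,x_1].$$

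We claim that $H\ge cx$ there. Each type has share at least $x$.

- Suppose $\sigma_i(0,\mathtt d)=1$ for some type $i$. If $h_i(1)\ge1/2$, then $H\ge x/2$. Otherwise, base speakers of type $i$ with tag $0$ contribute at least $\kappa x(1-\epsilon)(1-\delta)/2$ to $H$.
- Suppose instead that both types have $\sigma(0,\mathtt d)=0$, and that $y_i=1$. Either $H\ge1/2$, or depth-one observers of type $i$ contribute at least $(1-\kappa)(1-p)x(1-\epsilon)(1-\delta)^2/2$ to $H$.

So in Case 2 the barrier is at least a positive constant independent of $\delta$, and (7) holds for small $\delta$. ∎
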